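\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\og}{\overline{\nabla}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{\textbf{Exactly Consistent Opponent Shaping in Smooth Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies opponent shaping in differentiable games, where each player differentiates its loss through the learning step that it predicts for its opponent. Update rules are \emph{consistent} if all of these predictions are correct. Willi et al.\ (2022) formulated the consistency equations, solved them in particular quadratic games, and left existence in general games open. Their one general sufficient condition is that higher-order LOLA converge. We show that in a generic smooth game this condition fails at every look-ahead rate $\alpha$, and that exactly consistent rules exist nonetheless. For all small $\alpha$, we construct them in \emph{every} smooth two-player game near each point of an open dense set, and on arbitrary compact sets in games with monotone externalities and in matching pennies. We also construct them near every nondegenerate point of a real-analytic game with any number of players. Consistent rules with $r$ bounded derivatives are unique up to $O(\alpha^r)$. In analytic games, higher-order LOLA of depth $\Theta(1/\alpha)$ is consistent up to $e^{-\Omega(1/\alpha)}$, and in general no depth improves the order of this exponent.
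\end{abstract}

\section{Introduction}
This paper studies gradient-based learning in games where player 1 controls $x$ and minimizes $\ell_1(x,y)$, while player 2 controls $y$ and minimizes $\ell_2(x,y)$. A player who knows how its opponent learns can substitute the opponent's next step into its own loss and differentiate through that step. This is called \emph{opponent shaping}. It underlies learning with opponent-learning awareness (LOLA)~\cite{lola}, which finds cooperative strategies in the iterated prisoner's dilemma where ordinary gradient learners defect.

A LOLA player assumes that its opponent takes a plain gradient step, so two LOLA players are wrong about each other. Willi et al.~\cite{cola} therefore asked for update rules $F_1,F_2$ that are \emph{consistent}:
\begin{equation}\label{eq:cola}
F_1=-\alpha\nabla_x\big[\ell_1(x,\,y+F_2(x,y))\big],\qquad
F_2=-\alpha\nabla_y\big[\ell_2(x+F_1(x,y),\,y)\big].
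\end{equation}
Here $\alpha>0$ is the look-ahead rate, and the derivatives act through $F_2$ and $F_1$. Their algorithm, COLA, trains neural networks to satisfy~\eqref{eq:cola} on a bounded region.

The theory of these equations is limited. To our knowledge, exact solutions have been found only in particular quadratic games. For other games, it is known that if repeated substitution into~\eqref{eq:cola} converges together with the relevant derivatives, then its limit is consistent~\cite[Proposition 4.3]{cola}. This iteration is called higher-order LOLA (HOLA), and in experiments it appears to converge when $\alpha$ is small. Existence in general games was left open in~\cite{cola}. The difficulty is that $\alpha$ multiplies the highest derivative in~\eqref{eq:cola}. Each substitution loses a derivative, so the usual contraction and implicit function arguments fail however small $\alpha$ is.

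\textbf{This work} proves general existence theorems for~\eqref{eq:cola} with no convergence hypothesis. We take the two shaped losses as the unknowns and correct a finite HOLA iterate. The correction solves a first-order system with a coupling term of size $1/\alpha$. After one equation is negated, this term is skew-symmetric and drops out of the energy estimates.

In particular, we obtain exact solutions for all small $\alpha$ on any compact set that satisfies a first-order condition on the losses (Theorem~\ref{thm:main}). The condition holds near every point at which each loss has a nonzero gradient in the opponent's parameters. No convexity is needed, and the dimension is arbitrary. The solutions are essentially unique among rules with bounded derivatives (Theorem~\ref{thm:unique}).

We then show that these solutions are generally not limits of HOLA, which diverges in a generic smooth game at every $\alpha>0$ (Theorem~\ref{thm:diverge}). For analytic games we determine the best accuracy that HOLA can guarantee, and we extend local existence to any number of players (Theorem~\ref{thm:analytic} and Proposition~\ref{prop:example}). Finally, we apply the results to standard games, including all three non-polynomial benchmarks of~\cite{cola}.

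\section{Related Work}
We review the closest work on three topics.

\textbf{Learning with Opponent Anticipation.} Zhang and Lesser~\cite{zl} evaluate the gradient at the predicted strategy of the opponent. Competitive gradient descent~\cite{cgd} and level-$k$ gradient play~\cite{lp} make such predictions mutual. These methods do not differentiate through the prediction, so their fixed-point equations are finite-dimensional at each point. LOLA~\cite{lola} and stable opponent shaping~\cite{sos} differentiate through the step of a naive opponent. Unrolled GANs~\cite{metz} and the method of Fiez et al.~\cite{fiez} differentiate through a multi-step algorithm, but only one player does so. Model-free shaping~\cite{mfos} avoids modeling the opponent's rule. The closest work is~\cite{cola}. Besides the results above, it shows that HOLA can diverge in a quadratic game at a large look-ahead rate, that solutions need not be unique, and that they need not preserve stable fixed points.

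\textbf{Consistent Conjectural Variations.} Economists have long asked that each player's conjecture about the other's reaction be correct~\cite{bresnahan,basar}, and existence is delicate there too~\cite{robson}. Those equations concern best responses. They differ from~\eqref{eq:cola}, which concerns learning steps defined on the joint parameter space.

\textbf{First-Order Systems.} Our analytic tools are classical. Positive symmetric systems are due to Friedrichs~\cite{friedrichs}. Moser~\cite{moser} solved nonlinear ones on the torus, and Kato~\cite{kato} gave the approach through local coercivity that we follow. The cancellation of a large skew-symmetric term is familiar from singular limits in fluid dynamics~\cite{km}. In the analytic case we use optimal truncation in the style of Neishtadt~\cite{neishtadt} and Cauchy--Kovalevskaya majorants. Our contribution is to bring the consistency equations into a form where these tools work uniformly as $\alpha\to0$.

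\section{Preliminaries}\label{sec:prelim}
We set up the problem for $k$ players. Player $i$ controls the block $\theta_i$ of $\theta\in\R^d$, and $\nabla_i$ is the gradient in that block. The projection $P_i$ sets block $i$ to zero. When $k=2$ we write $\theta=(x,y)$. The norm $\norm{F}_{C^r(U)}$ is the largest supremum over $U$ of the absolute value of a partial derivative of order at most $r$ of a component of $F$. We assume the following throughout.

\begin{assumption}\label{ass:smooth}
The losses $\ell_1,\dots,\ell_k:\R^d\to\R$ are smooth, that is, of class $C^\infty$.
\end{assumption}

\begin{definition}[Consistency]
For an open set $U$ and a rule $F\in C^1(U;\R^d)$, define
\[
T(F)_i=-\alpha\nabla_i\big[\ell_i(\theta+P_iF(\theta))\big].
\]
The \emph{inconsistency} of $F$ is $T(F)-F$. The rule is \emph{consistent on $U$} if $T(F)=F$ on $U$.
\end{definition}

For $k=2$ this is~\eqref{eq:cola}. HOLA is the sequence $h^{-1}=0$, $h^{n+1}=T(h^n)$. Thus $h^0$ is simultaneous gradient descent and $h^1$ is LOLA. For $u=(u_1,\dots,u_k)$ put $\og u=(\nabla_1u_1,\dots,\nabla_ku_k)$. Then $h^n=-\alpha\og u^n$, where $u^n_i=\ell_i(\theta+P_ih^{n-1})$ is the \emph{shaped loss} of depth $n$.

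\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] If $u\in C^2(U)$ satisfies $u_i=\ell_i(\theta-\alpha P_i\og u)$ for all $i$, then $-\alpha\og u$ is consistent on $U$.
\item[(b)] For $n\ge0$ we have $u^{n+1}-u^n=\alpha^{n+1}R_n$ and $h^{n+1}-h^n=-\alpha^{n+2}\og R_n$. Here $u^n$ and $R_n$ are smooth in $(\theta,\alpha)\in\R^d\times\R$.
\item[(c)] If $U$ is bounded and $F,F'$ have $C^{j+1}(U)$ norms at most $M$, then
\[
\norm{T(F)-T(F')}_{C^j(U)}\le C\alpha\norm{F-F'}_{C^{j+1}(U)},
\]
where $C$ depends only on the game, $U$, $j$ and $M$.
\end{enumerate}
\end{lemma}

Part (c) is a chain-rule estimate of the kind used in~\cite[Lemma 1]{fiez} for a loss composed with an opponent's algorithm. It gains a factor $\alpha$ and loses one derivative. We look for exact solutions that stay close to HOLA, on a domain that does not shrink with $\alpha$.

\begin{definition}[Solvability]\label{def:solvable}
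A game is \emph{solvable on} a compact set $K$ if, for every $r\ge1$, there are an open set $U\supset K$ and constants $\alpha_0,C>0$ with the following property. For each $\alpha\in(0,\alpha_0]$, some $F\in C^r(U)$ is consistent on $U$ and satisfies $\norm{F-h^r}_{C^r(U)}\le C\alpha^{r+2}$.
\end{definition}

\section{Main Results}\label{sec:results}
Section~\ref{sec:exist} gives the existence theorem for two players, and Section~\ref{sec:unique} addresses uniqueness. Section~\ref{sec:diverge} shows that HOLA diverges generically. Section~\ref{sec:analytic} treats analytic games. All proofs are in the appendices.

\subsection{Existence in two-player games}\label{sec:exist}
Call $a=\nabla_y\ell_1$ and $b=\nabla_x\ell_2$ the \emph{externalities}. They measure how each loss responds to the opponent.

\begin{assumption}\label{ass:time}
There is a smooth $\tau:\R^d\to\R$ such that $\ip{a}{\nabla_y\tau}>0>\ip{b}{\nabla_x\tau}$ on $K$.
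\end{assumption}

\begin{theorem}\label{thm:main}
A two-player game is solvable on every compact set $K$ that satisfies Assumption~\ref{ass:time}.
\end{theorem}

The assumption persists under $C^1$-small changes of the losses. To see its role, take scalar parameters and $a=b=1$. Linearizing the equations for the shaped losses and eliminating one unknown gives the operator $1-\alpha^2\partial_x\partial_y$. If $x+y$ is treated as time, errors can grow at rate $1/\alpha$. If $\tau=y-x$ is treated as time, this is a Klein--Gordon operator, and errors only oscillate.

The proof uses $\tau$ to reduce the problem to the next lemma. For a square matrix $B$, let $\nu(B)=\max\{0,-\lambda_{\min}((B+B^\top)/2)\}$.

\begin{lemma}\label{lem:system}
Let $K\subset\R^d$ be compact, $r\ge1$ and $s=r+d+3$. For $i=1,2$, let $X_i$ be a smooth vector field and $c_i$ a smooth function on $\R^d$ such that
\begin{equation}\label{eq:margin}
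m_i:=c_i-\tfrac12\dv X_i-s\,\nu(DX_i)>0\quad\text{on }K.
\end{equation}
Let $G_1,G_2$ be smooth on $\R^d\times\R\times\R^d\times\R$. Then there are a bounded open set $U\supset K$ and constants $\alpha_0,C>0$ such that, for each $\alpha\in(0,\alpha_0]$, the system
\begin{equation}\label{eq:system}
\begin{aligned}
X_1\cdot\nabla w_1+c_1w_1-\alpha^{-1}w_2+\alpha G_1(\theta,w_1,\nabla w_1,\alpha)&=0,\\
X_2\cdot\nabla w_2+c_2w_2+\alpha^{-1}w_1+\alpha G_2(\theta,w_2,\nabla w_2,\alpha)&=0
\end{aligned}
\end{equation}
has a solution on $U$ with $\norm{w}_{C^{r+1}(U)}\le C$.
\end{lemma}

Locally, a linear $\tau$ suffices. This gives a statement about all games.

\begin{corollary}\label{cor:local}
Every two-player game is solvable on some ball around each point of an open dense set. This set contains every point where $a\ne0$ and $b\ne0$. If the losses are real-analytic, its complement has measure zero.
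\end{corollary}

\subsection{Uniqueness among smooth rules}\label{sec:unique}
Although solutions are not unique, independent runs of COLA tend to find similar rules, and at small $\alpha$ these resemble HOLA~\cite{cola}. The next theorem shows that bounded derivatives force this behavior.

\begin{theorem}\label{thm:unique}
Let $U$ be bounded and open, $r\ge2$ and $\alpha\le1$. Suppose that $\norm{F}_{C^r(U)}\le M$ and $\norm{T(F)-F}_{C^{r-1}(U)}\le\varepsilon$. Then
\[
\norm{F-h^{r-2}}_{C^0(U)}\le C(\varepsilon+\alpha^r),
\]
where $C$ depends only on the game, $U$, $r$ and $M$.
\end{theorem}

Two exactly consistent rules with bounded $C^r$ norms therefore differ by $O(\alpha^r)$. The theorem also constrains where learning can stop. At a point where $\nabla_x\ell_1=0$ and $\nabla_y\ell_2=0$, the case $r=3$ gives
\[
F=h^1+O(\alpha^3)=\alpha^2\big((\nabla^2_{xy}\ell_2)\,a,\ (\nabla^2_{yx}\ell_1)\,b\big)+O(\alpha^3).
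\]
Unless the leading vector vanishes, no consistent rule with bounded $C^3$ norm fixes this point for small $\alpha$. A statement of this type was previously known for linear rules in one quadratic game~\cite{cola}.

\subsection{Divergence of higher-order LOLA}\label{sec:diverge}
Equip the space $C^\infty(\R^d;\R^2)$ of two-player games with locally uniform convergence of all derivatives. This is a Baire space. A property is \emph{generic} if it holds on a countable intersection of open dense sets.

\begin{theorem}\label{thm:diverge}
A generic two-player game has the following property. For every $\alpha>0$, the sequence $(h^n(\theta))_{n\ge0}$ is unbounded for a dense set of $\theta$.
\end{theorem}

In such a game the limit of HOLA is defined on no open set, at any look-ahead rate. The sufficient condition of~\cite{cola} then never applies, whereas Corollary~\ref{cor:local} still does.

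\subsection{Analytic games with any number of players}\label{sec:analytic}
For $\xi\in\R^d$, let $A(\theta,\xi)$ be the $k\times k$ matrix with zero diagonal and off-diagonal entries $\ip{\nabla_j\ell_i(\theta)}{\xi_j}$. Call $\theta$ \emph{nondegenerate} if $A(\theta,\xi)$ is invertible for some $\xi$. For $k=2$, this means $a\ne0$ and $b\ne0$. If an analytic game has one nondegenerate point, then almost every point is nondegenerate, because the determinant is analytic.

\begin{theorem}\label{thm:analytic}
Let the losses be real-analytic and let $K$ be compact. There are $c>0$ and depths $n(\alpha)=\Theta(1/\alpha)$ with the following properties.
\begin{enumerate}
\item[(a)] For all small $\alpha$, the inconsistency of $h^{n(\alpha)}$ is at most $e^{-c/\alpha}$ on $K$.
\item[(b)] Each nondegenerate $\theta^\circ\in K$ has a neighborhood $U$ such that, for all small $\alpha$, some real-analytic rule $F$ is consistent on $U$ and satisfies $\norm{F-h^{n(\alpha)}}_{C^0(U)}\le e^{-c/\alpha}$.
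\end{enumerate}
\end{theorem}

The order of the exponent in (a) is optimal, and analyticity does not prevent divergence.

\begin{proposition}\label{prop:example}
The game $\ell_1=ye^x$, $\ell_2=xe^y$ is solvable on every compact set. For every $\alpha>0$, HOLA is unbounded at every point. Moreover, for every $n\ge0$, the inconsistency of $h^n$ at $(1,1)$ is at least $e^{-1/\alpha}$.
\end{proposition}

\section{Solvability of Popular Games}\label{sec:games}
We now apply the existence results to four families of two-player games.

\begin{corollary}[Monotone Externalities]\label{cor:monotone}
Suppose that fixed vectors $e,e'$ satisfy $\ip{a}{e}>0$ and $\ip{b}{e'}>0$ everywhere. Then the game is solvable on every compact set.
\end{corollary}

\begin{corollary}[Zero-Sum Games]\label{cor:zerosum}
If $\ell_2=-\ell_1$, then the game is solvable on every compact set on which neither $\nabla_x\ell_1$ nor $\nabla_y\ell_1$ vanishes.
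\end{corollary}

\begin{corollary}[Markov Games]\label{cor:markov}
Consider a finite discounted Markov game with tabular softmax policies, possibly with one logit per state fixed at zero. Suppose that no such policy makes a player's own loss independent of the opponent's policy. Then the game is solvable on some ball around every point.
\end{corollary}

The last family allows the externalities to vanish, so it needs a separate reduction to Lemma~\ref{lem:system}. In a $2\times2$ matrix game with action probabilities $p=(1+e^{-x})^{-1}$ and $q=(1+e^{-y})^{-1}$, each loss is a linear combination of $1,p,q,pq$. Let $\kappa_i$ be the coefficient of $pq$ in $\ell_i$.

\begin{theorem}[Competitive Matrix Games]\label{thm:matrix}
If $\kappa_1\kappa_2<0$, then the game is solvable on every compact set.
\end{theorem}

\paragraph{Remarks on the Benchmarks:} Matching pennies satisfies Theorem~\ref{thm:matrix}, so it is solvable on any bounded training region, including its equilibrium. The ultimatum game of~\cite{cola} has $\ell_1=-5p-8(1-p)q$ and $\ell_2=-5p-2(1-p)q$. Both externalities are negative everywhere, so Corollary~\ref{cor:monotone} applies. In the iterated prisoner's dilemma, every policy does strictly better against constant cooperation than against constant defection, so Corollary~\ref{cor:markov} applies.

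\paragraph{Remark on Side Payments:} Take any two-player game, give the players extra scalar parameters $x_0,y_0$, and use the losses $\ell_1+\epsilon(x_0-y_0)$ and $\ell_2+\epsilon(y_0-x_0)$. For every $\epsilon>0$, Corollary~\ref{cor:monotone} shows that the new game is solvable on every compact set. Thus an arbitrarily weak channel for side payments makes every smooth game solvable.

\section{Conclusion}
We have shown that exactly consistent opponent shaping is possible in broad classes of games, although unbounded recursive reasoning generically fails to reach it. Our existence results concern bounded regions and small look-ahead rates. They do not give a solution on all of $\R^d$, which is how consistency is stated in~\cite{cola}. Apart from Theorem~\ref{thm:matrix}, they also do not cover boundary points of the set where an externality vanishes. Natural next cases are the equilibria of high-dimensional zero-sum games, non-analytic games with three or more players, and multi-step look-ahead.

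\appendix

\section{Proofs of Results in Section~\ref{sec:prelim}}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For (a), apply $-\alpha\nabla_i$ to the $i$th equation. For the other parts, use
\begin{equation}\label{eq:mvt}
\ell_i(\theta+P_iF)-\ell_i(\theta+P_iF')=\ip{g_i}{P_i(F-F')},\qquad
g_i=\int_0^1\nabla\ell_i\big(\theta+P_i(F'+t(F-F'))\big)\,dt.
\end{equation}
Each $u^n$ and $h^n$ is smooth in $(\theta,\alpha)$ by construction, and $h^0-h^{-1}=-\alpha\og\ell$. If $h^n-h^{n-1}$ is $\alpha^{n+1}$ times a smooth function, then so is $u^{n+1}-u^n$ by~\eqref{eq:mvt}. Applying $-\alpha\og$ completes the induction for (b). In (c), the chain rule bounds $\norm{g_i}_{C^{j+1}(U)}$. The product rule applied to~\eqref{eq:mvt} then gives the claim.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:exist}}
\begin{proof}[Proof of Lemma~\ref{lem:system}]
\textbf{Reduction to a torus.} Choose a bounded open $U\supset K$ with $m_1,m_2>0$ on $\overline U$. Place $\overline U$ in the interior of a cube and identify opposite faces. Multiply $X_i,c_i,G_i$ by a cutoff that equals $1$ near $\overline U$ and is supported inside the cube. The new $m_i$ are continuous on the torus, and the compact sets $\{m_i\le0\}$ are disjoint from $\overline U$. Add to $c_i$ a large multiple of a smooth nonnegative function that vanishes on $U$ and is positive on $\{m_i\le0\}$. Now $m_i\ge m>0$ on the whole torus, and the system is unchanged on $U$.

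Let $D^jf$ be the tensor of all ordered partial derivatives of order $j$. For $\mu\in(0,1]$, define
\[
(f,g)=\sum_{j=0}^s\mu^{2j}\int D^jf\cdot D^jg,\qquad \norm{f}^2=(f,f).
\]
For pairs of functions, add the inner products of the components.

\textbf{The linear terms.} We drop the index $i$. For smooth $f$, the product rule gives
\[
\partial_{i_1\cdots i_j}(X\cdot\nabla f+cf)
=(X\cdot\nabla+c)\,\partial_{i_1\cdots i_j}f
+\sum_{l=1}^j\sum_{e=1}^d(\partial_{i_l}X^e)\,\partial_{i_1\cdots i_{l-1}\,e\,i_{l+1}\cdots i_j}f+\cdots,
\]
where the omitted terms are linear in derivatives of $f$ of order less than $j$. Multiply by $\partial_{i_1\cdots i_j}f$, sum over the indices, and integrate. The first term gives $\int(c-\frac12\dv X)|D^jf|^2$ after integration by parts. The second gives at least $-j\int\nu(DX)|D^jf|^2$. Since $\mu^{2j}\le\mu\cdot\mu^j\mu^{j'}$ for $j'<j$, the omitted terms contribute at most $C\mu\norm f^2$ in absolute value to the weighted sum, with $C$ independent of $\mu$. Fix $\mu$ so small that
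\begin{equation}\label{eq:coercive}
(X\cdot\nabla f+cf,\,f)\ge\tfrac m2\norm f^2.
\end{equation}

\textbf{The nonlinear terms.} We claim that there is a constant $C_G$ such that
\begin{equation}\label{eq:nonlinear}
|(G(\cdot,f,\nabla f,\alpha),\,f)|\le C_G\qquad\text{for all smooth $f$ with $\norm f\le1$ and all $\alpha\in[0,1]$.}
\end{equation}
By Sobolev embedding, the derivatives of such $f$ of order less than $s-d/2$ are uniformly bounded. This includes all orders up to $\max\{s/2+1,\,r+2\}$. In particular, the term $j=0$ in~\eqref{eq:nonlinear} is bounded.

Let $\partial^\gamma$ have order $j\in[1,s]$. Let $V$ be the gradient of $G$ in its third argument, evaluated at $(\theta,f,\nabla f,\alpha)$. By the chain rule, $\partial^\gamma[G(\theta,f,\nabla f,\alpha)]$ equals $V\cdot\nabla\partial^\gamma f$ plus finitely many other terms. Each other term is a bounded coefficient times a product of derivatives of $f$, whose orders $o_1,o_2,\dots$ satisfy $1\le o_l\le j$ and $\sum_l(o_l-1)\le j$. At most one of these orders exceeds $s/2+1$. That factor is bounded in $L^2$ and the rest are bounded uniformly, so the term is bounded in $L^2$. For the leading term,
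\[
\int(V\cdot\nabla\partial^\gamma f)\,\partial^\gamma f=-\tfrac12\int(\dv V)\,|\partial^\gamma f|^2.
\]
This is bounded, because $\dv V$ involves at most two derivatives of $f$. Hence~\eqref{eq:nonlinear} holds.

\textbf{Constructing a solution.} Let $\mathcal N(w)$ be the pair of left sides of~\eqref{eq:system}. In $(\mathcal N(w),w)$, the coupling contributes $-\alpha^{-1}(w_2,w_1)+\alpha^{-1}(w_1,w_2)=0$. Therefore, for smooth $w$ with $\norm w=1$,
\[
(\mathcal N(w),w)\ge m/2-2\alpha C_G.
\]
Choose $\alpha_0\le1$ so that this is positive for $\alpha\le\alpha_0$, and fix such an $\alpha$.

Let $\Pi_N$ be the Fourier projection onto real trigonometric polynomials of degree at most $N$. It is orthogonal for $(\cdot,\cdot)$. On its finite-dimensional range, the continuous map $\Pi_N\mathcal N$ satisfies $(\Pi_N\mathcal N(w),w)>0$ on the unit sphere. By Brouwer's theorem it has a zero $w^N$ in the unit ball.

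The $w^N$ are bounded in $C^{r+2}$, independently of $N$ and $\alpha$. A subsequence therefore converges in $C^{r+1}$ to some $w$ with $\norm w_{C^{r+1}}\le C$. Along it, $\mathcal N(w^N)\to\mathcal N(w)$ uniformly. Each fixed Fourier coefficient of $\mathcal N(w^N)$ is zero for large $N$, so $\mathcal N(w)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $r$, and let $E=e^{\lambda\tau}$ for a constant $\lambda$ chosen below. We solve the equations of Lemma~\ref{lem:basic}(a) with
\[
u=u^{r+2}+\alpha^{r+1}Ew.
\]
Put $\zeta=\nabla_yw_2+\lambda w_2\nabla_y\tau$, so that $-\alpha\nabla_yu_2=h_2^{r+2}-\alpha^{r+2}E\zeta$. By~\eqref{eq:mvt},
\[
\ell_1(x,y-\alpha\nabla_yu_2)=u_1^{r+3}-\alpha^{r+2}E\ip{\tilde a}{\zeta},\qquad
\tilde a=\int_0^1\nabla_y\ell_1\big(x,\,y+h_2^{r+2}-t\alpha^{r+2}E\zeta\big)\,dt.
\]
Set this equal to $u_1$, use $u^{r+3}-u^{r+2}=\alpha^{r+3}R_{r+2}$, and divide by $\alpha^{r+2}E$. The first player's equation becomes
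\[
\alpha^{-1}w_1+\ip{\tilde a}{\zeta}-\alpha E^{-1}R_{r+2,1}=0.
\]
The function $\tilde a$ is smooth in $(\theta,\zeta,\alpha)$ and equals $a(\theta)$ at $\alpha=0$. So $\tilde a-a$ is $\alpha$ times a smooth function. We have obtained the second line of~\eqref{eq:system}, with a smooth $G_2$ and
\[
X_2=(0,a),\qquad c_2=\lambda\ip{a}{\nabla_y\tau}.
\]
The same computation for the second player gives
\[
\alpha^{-1}w_2+\ip{b}{\nabla_xw_1+\lambda w_1\nabla_x\tau}-\alpha G_1(\theta,w_1,\nabla w_1,\alpha)=0
\]
with a smooth $G_1$. Its negative is the first line of~\eqref{eq:system}, with
\[
X_1=(-b,0),\qquad c_1=-\lambda\ip{b}{\nabla_x\tau}.
\]
The fields $X_i$ do not depend on $\lambda$. By Assumption~\ref{ass:time} and compactness, \eqref{eq:margin} holds for a large $\lambda$, which we now fix. Lemma~\ref{lem:system} gives a solution $w$ that is bounded in $C^{r+1}(U)$. By Lemma~\ref{lem:basic}(a), the rule
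\[
F=-\alpha\og u=h^{r+2}-\alpha^{r+2}\og(Ew)
\]
is consistent on $U$. By Lemma~\ref{lem:basic}(b), $\norm{F-h^r}_{C^r(U)}=O(\alpha^{r+2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
If $a(\theta^\circ)\ne0$ and $b(\theta^\circ)\ne0$, then $\tau=\ip{a(\theta^\circ)}{y}-\ip{b(\theta^\circ)}{x}$ satisfies Assumption~\ref{ass:time} on a ball around $\theta^\circ$.

Suppose instead that $a=0$ on a ball, so that $\ell_1$ does not depend on $y$ there. On a smaller concentric ball and for small $\alpha$, we have $h_1^n=h_1^0$ for $0\le n\le r+1$. It follows that $h^n=h^1$ for $1\le n\le r+1$, so $h^r$ is itself consistent. The case $b=0$ is symmetric.

Every remaining point lies on the boundary of one of the closed sets $\{a=0\}$ and $\{b=0\}$. These boundaries are nowhere dense. For analytic losses, each of the two sets is either $\R^d$ or a null set.
\end{proof}

\section{Proofs of Results in Sections~\ref{sec:unique} and~\ref{sec:diverge}}
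\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $e_j=\norm{F-h^{j-2}}_{C^{r-j}(U)}$ for $1\le j\le r$. Since $T(0)=-\alpha\og\ell$, Lemma~\ref{lem:basic}(c) with $F'=0$ gives $e_1\le\varepsilon+C\alpha$. Each fixed $h^n$ is bounded in $C^r(U)$ uniformly for $\alpha\le1$. Hence, for $j<r$,
\[
e_{j+1}\le\varepsilon+\norm{T(F)-T(h^{j-2})}_{C^{r-j-1}(U)}\le\varepsilon+C\alpha e_j.
\]
Iterating gives the stated bound on $e_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
For an open ball $B$ and an integer $M\ge1$, put $I=[1/M,M]$. Let $\mathcal O_{B,M}$ be the set of games such that, for every $\alpha\in I$, some $n$ and some $\theta\in B$ satisfy $|h^n(\theta)|>M$. This set is open, because $I$ is compact and $h^n(\theta)$ is jointly continuous in the game and $\alpha$.

It suffices to show that each $\mathcal O_{B,M}$ is dense. Indeed, take a game in their intersection over all $M$ and all rational balls. For each $\alpha$ and all large $M$, the set $\{\theta:\sup_n|h^n(\theta)|>M\}$ is then open and dense. Baire's theorem gives the conclusion.

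Fix a nonempty open set of games defined by closeness in $C^n$ on a compact set, with $n\ge1$. We find a member of $\mathcal O_{B,M}$ in it. Below, $x_1,y_1$ are the first coordinates of $x,y$.

\textbf{A polynomial game.} Polynomials are dense. So the open set contains a game $\ell_i=p_i+\epsilon x_1^Ny_1^N$, where $\epsilon\ne0$, $N\ge2$, and the polynomials $p_i$ have degree less than $N$. For $m\ge1$, set
\[
a_m=(\partial_{y_1}\ell_1)(x,\,y+h_2^{m-1}),\qquad b_m=(\partial_{x_1}\ell_2)(x+h_1^{m-1},\,y).
\]
Fix $\alpha>0$. We show by induction that the top-degree part of each $u_i^m$ is a nonzero multiple of a monomial $x_1^jy_1^l$ with $j,l\ge2$, and that $a_m,b_m$ are nonzero polynomials.

The claim about $u^0=\ell$ is clear. Given the claim for $u_2^{m-1}$, put $Y=y-\alpha\nabla_yu_2^{m-1}$ and $e=j+l-1\ge3$. All components of $Y$ have degree at most $e$, and $Y_1$ has top monomial $x_1^jy_1^{l-1}$. In $u_1^m=p_1(x,Y)+\epsilon x_1^NY_1^N$, the first term has degree at most $(N-1)e$. The second has degree $N+Ne$ and a top monomial of the required form. Similarly, $a_m$ equals $\epsilon Nx_1^NY_1^{N-1}$ plus terms of lower degree, so it is nonzero. The other player is symmetric.

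Define $\gamma_{0,1}=\gamma_{0,2}=1$ and
\[
\gamma_{m,1}=-\alpha a_m\gamma_{m-1,2},\qquad \gamma_{m,2}=-\alpha b_m\gamma_{m-1,1}.
\]
For each $\alpha>0$, these are nonzero polynomials in $\theta$.

\textbf{An oscillating perturbation.} Add $\omega^{-n-1/2}\sin(\omega(x_1+y_1))$ to both losses, and mark the new iterates by tildes. As $\omega\to\infty$ the perturbation tends to zero in $C^n$, so the game stays in the open set. All limits below are uniform for $\theta\in B$ and $\alpha\in I$. By induction and the chain rule, $\tilde u^m\to u^m$ in $C^{n-m}$ for $0\le m\le n$.

Let $\xi=\nabla(x_1+y_1)$ and $S=\sin^{(n+1)}(\omega(x_1+y_1))$. We claim that
\begin{equation}\label{eq:osc}
D^{n-m+1}(\tilde u_i^m-u_i^m)=\omega^{1/2}\big(\gamma_{m,i}\,S\,\xi^{\otimes(n-m+1)}+o(1)\big),\qquad 0\le m\le n.
\end{equation}
This is exact for $m=0$. For $m\ge1$, put $j=n-m+1\in[1,n]$. The chain rule gives
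\[
D^ju_1^m=-\alpha\sum_l(\partial_{y_l}\ell_1)(x,\,y+h_2^{m-1})\,D^j\partial_{y_l}u_2^{m-1}+\cdots.
\]
The omitted terms involve only derivatives of $\ell_1$ and $u_2^{m-1}$ of order at most $j$. In the perturbed game, these terms and the displayed coefficients converge to their unperturbed values. The $y$-block of $\xi$ is the first coordinate vector, so the claim for $m-1$ gives~\eqref{eq:osc} for $i=1$. The case $i=2$ is symmetric.

At $m=n$, the first coordinate of $\tilde h^n-h^n$ is therefore $-\alpha\omega^{1/2}(\gamma_{n,1}S+o(1))$. Let $B'\subset B$ be a closed ball of positive radius. By continuity and compactness, $\min_{\alpha\in I}\max_{B'}|\gamma_{n,1}|>0$. Moving a maximizer by at most $\pi/\omega$ in $x_1$ makes $|S|=1$ and changes $\gamma_{n,1}$ by $o(1)$. Thus $\sup_B|\tilde h^n|\to\infty$ uniformly in $\alpha\in I$, and the perturbed game lies in $\mathcal O_{B,M}$ for large $\omega$.
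\end{proof}

\section{Proofs of Results in Section~\ref{sec:analytic}}
\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Here $|\cdot|$ is the maximum norm, and $K_\sigma$ is the set of complex points at distance less than $\sigma$ from $K$.

\textbf{Part (a).} Choose $\rho,L>0$ so that the losses extend holomorphically to $K_{3\rho}$ with $\norm{\nabla\ell_i}_1\le L$. Let $F,F'$ be holomorphic and bounded by $\rho$ on $K_\sigma$, where $\sigma\le2\rho$. For $0<\delta<\sigma$, identity~\eqref{eq:mvt} and Cauchy's estimate give
\[
\sup_{K_{\sigma-\delta}}|T(F)-T(F')|\le\frac{\alpha L}{\delta}\sup_{K_\sigma}|F-F'|.
\]
Take $\delta=2\alpha L$, with $\alpha$ small enough that $\delta\le\rho$. Since $|h^0|\le\alpha L$, induction shows that, for $0\le n\le\rho/\delta$,
\begin{equation}\label{eq:halving}
|h^n-h^{n-1}|\le\alpha L2^{-n}\quad\text{and}\quad|h^n|\le2\alpha L\le\rho\qquad\text{on }K_{2\rho-n\delta}\supset K_\rho.
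\end{equation}
The inconsistency of $h^n$ is $h^{n+1}-h^n$. So $n(\alpha)=\lfloor\rho/\delta\rfloor-1$ proves (a).

\textbf{The equation for the correction.} For (b), let $n=n(\alpha)$, $h=h^n$ and $R=(u^{n+1}-u^n)/\alpha$. By~\eqref{eq:mvt} and~\eqref{eq:halving}, $|R|\le Ce^{-3\eta/\alpha}$ on $K_\rho$, for a constant $\eta>0$ that depends only on $\rho/L$. For $u=u^n+v$, the equations of Lemma~\ref{lem:basic}(a) read
\begin{equation}\label{eq:corr}
\alpha^{-1}v_i+\ip{\nabla\ell_i(\theta+P_ih)}{P_i\og v}=R_i+Q_i(\theta,\og v),
\end{equation}
where the pairing is extended bilinearly and
\[
Q_i(\theta,\zeta)=\alpha^{-1}\big[\ell_i(\theta+P_ih-\alpha P_i\zeta)-\ell_i(\theta+P_ih)\big]+\ip{\nabla\ell_i(\theta+P_ih)}{P_i\zeta}.
\]
For small $\alpha$, the function $Q_i$ is holomorphic and uniformly bounded on $K_\rho\times\{|\zeta|<1\}$. It vanishes to second order at $\zeta=0$.

Choose $\xi$ with $A(\theta^\circ,\xi)$ invertible. Take affine coordinates $(t,z_1,\dots,z_{d-1})$ centered at $\theta^\circ$, with $t=\ip{\xi}{\theta-\theta^\circ}$. The matrix multiplying $\partial_tv$ in~\eqref{eq:corr} is $A(\theta^\circ,\xi)+O(|\theta-\theta^\circ|+\alpha)$. It therefore has a bounded holomorphic inverse on a fixed polydisc of radius $2\sigma$ in these coordinates. Write $v=Jg$, where $Jg=\int_0^tg$. After multiplication by this inverse, \eqref{eq:corr} becomes
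\begin{equation}\label{eq:fixed}
g=\widehat R+\alpha^{-1}B_0Jg+\sum_{l=1}^{d-1}B_l\,\partial_{z_l}Jg+\sum_{|\beta|\ge2}\widehat Q_\beta\,(g,\partial_zJg)^\beta.
\end{equation}
Here $\beta$ is a multi-index, and the last sum is the Taylor expansion of the nonlinear term. All coefficients are holomorphic on the polydisc and real at real points. They satisfy $|\widehat R|\le Ce^{-3\eta/\alpha}$, $|B_l|\le C$ and $|\widehat Q_\beta|\le C^{|\beta|}$, with $C$ independent of $\alpha$.

\textbf{Two norms.} Let $Z=\Lambda t+\sum_lz_l$, where $\Lambda\ge1$ is chosen below. For a homogeneous polynomial $f$ of degree $N$, let $[f]$ be the least number such that each coefficient of $f$ is bounded in absolute value by the corresponding coefficient of $[f]Z^N$. The coefficients of $JZ^N$ are nonnegative and at most those of $Z^{N+1}/(\Lambda(N+1))$. Hence
\[
[f\tilde f]\le[f][\tilde f],\qquad [Jf]\le\frac{[f]}{\Lambda(N+1)},\qquad [\partial_{z_l}Jf]\le\frac{[f]}{\Lambda}.
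\]
For a real power series $g$ with homogeneous parts $g_N$, define
\[
\norm g=\sum_N\sigma^N[g_N],\qquad \norm g_*=\sum_N\omega_N\sigma^N[g_N],\qquad
\omega_0=1,\quad \omega_{N+1}=\omega_N\min\Big\{1,\frac{\alpha(N+1)}{\eta}\Big\}.
\]
For vectors, take the maximum over components. The weights are nonincreasing. Each equals $j!(\alpha/\eta)^j$ for some $j$, so each is at least $e^{-\eta/\alpha}$. The two norms thus define the same Banach space, and
\begin{gather*}
\norm g_*\le\norm g\le e^{\eta/\alpha}\norm g_*,\qquad \norm{fg}\le\norm f\norm g,\qquad \norm{fg}_*\le\norm f\norm g_*,\\
\norm{\alpha^{-1}Jg}_*\le\frac{\sigma}{\Lambda\eta}\norm g_*,\qquad \norm{\partial_{z_l}Jg}_*\le\frac1\Lambda\norm g_*.
\end{gather*}
Every degree-$N$ coefficient of $Z^N$ is at least $1$. By Cauchy's estimate, a holomorphic $f$ bounded by $C$ on the polydisc therefore has $\norm f\le2C$, whatever the value of $\Lambda$.

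\textbf{Contraction.} Fix $\Lambda$, independently of $\alpha$, so large that the linear part of the right side of~\eqref{eq:fixed} has operator norm at most $1/4$ for $\norm\cdot_*$. Consider the ball $\norm g_*\le e^{-2\eta/\alpha}$. On it, every component of $(g,\partial_zJg)$ has $\norm\cdot$-norm at most $e^{-\eta/\alpha}$. The Lipschitz constant of the nonlinear part for $\norm\cdot_*$ is thus at most
\[
2\sum_{|\beta|\ge2}|\beta|\,C^{|\beta|}e^{-(|\beta|-1)\eta/\alpha}.
\]
For small $\alpha$ this is at most $1/4$, and also $\norm{\widehat R}_*\le\frac12e^{-2\eta/\alpha}$. The right side of~\eqref{eq:fixed} is then a contraction of the ball into itself.

Its fixed point $g$ converges on the set $U=\{\Lambda|t|+\sum_l|z_l|<\sigma\}$, which does not depend on $\alpha$. There $g$ and $\partial_zJg$ are bounded by $e^{-\eta/\alpha}$, and $v=Jg$ solves~\eqref{eq:corr}. By Lemma~\ref{lem:basic}(a), $F=h-\alpha\og v$ is consistent on $U$. Both parts of the theorem now hold with $c=\eta$.
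\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Since $a=e^x$ and $b=e^y$, Theorem~\ref{thm:main} applies with $\tau=y-x$. Define the commuting operators $W_xf=\partial_x(e^xf)$ and $W_yf=\partial_y(e^yf)$. Put $\Delta^0=(x,y)$ and $\Delta^m=h^{m-1}-h^{m-2}$ for $m\ge1$. Then
\[
\Delta_1^{m+1}=-\alpha W_x\Delta_2^m,\qquad \Delta_2^{m+1}=-\alpha W_y\Delta_1^m\qquad(m\ge0).
\]
By induction, $W_x^j1=j!\,e^{jx}$ and $W_x^jx=j!\,e^{jx}(x+H_j)$, where $H_j=\sum_{l=1}^j1/l$. Therefore
\[
\Delta_1^{2j}=\alpha^{2j}(j!)^2e^{j(x+y)}(x+H_j),\qquad
\Delta_1^{2j+1}=-\alpha^{2j+1}(j+1)!\,j!\,e^{(j+1)x+jy}(y+H_j).
\]
These differences are unbounded at every point, and hence so is HOLA. At $(1,1)$, the bound $\lceil m/2\rceil!\,\lfloor m/2\rfloor!\ge2^{-m}m!$ gives $|\Delta_1^m|\ge\alpha^mm!\ge e^{-1/\alpha}$. The inconsistency of $h^n$ is $\Delta^{n+2}$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:games}}
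\begin{proof}[Proof of Corollaries~\ref{cor:monotone} and~\ref{cor:zerosum}]
In the first case take $\tau=\ip ey-\ip{e'}x$. In the second take $\tau=\ell_1$, which gives $\ip a{\nabla_y\tau}=\ip aa$ and $\ip b{\nabla_x\tau}=-\ip bb$. Then apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
Fix $(x,y)$. Consider the Markov decision process that player 2 controls when $x$ is held fixed, with the costs of player 1. Let $\pi$ be the policy given by $y$, with discounted state occupancy $d_\pi$ and advantage function $\mathsf A$. For any other policy $\pi'$, the softmax gradient formula~\cite{agarwal} and the performance difference lemma~\cite{kl} state, up to a positive normalization, that
\[
\frac{\partial\ell_1}{\partial y_{s,j}}=d_\pi(s)\,\pi(j|s)\,\mathsf A(s,j),\qquad
\ell_1(x,\pi')-\ell_1(x,\pi)=\sum_{s,j}d_{\pi'}(s)\,\pi'(j|s)\,\mathsf A(s,j).
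\]
Suppose that $a=0$. Then $\mathsf A(s,\cdot)=0$ whenever $d_\pi(s)>0$. This remains true if one logit is fixed, because $\sum_j\pi(j|s)\mathsf A(s,j)=0$. Since $\pi$ has full support, $d_{\pi'}(s)>0$ implies $d_\pi(s)>0$. Thus $\ell_1(x,\pi')$ does not depend on $\pi'$, contrary to the hypothesis. So $a\ne0$, and likewise $b\ne0$. Corollary~\ref{cor:local} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Exchange the players if necessary so that $\kappa_1>0>\kappa_2$. For some real $p_0,q_0$,
\[
a=\kappa_1(p(x)-p_0)\,q'(y),\qquad b=\kappa_2(q(y)-q_0)\,p'(x).
\]
Let $\tau=\int_0^x(p-p_0)+\int_0^y(q-q_0)$ and $E=e^{\lambda\tau}$. This time we correct the rule itself, writing $F=h^{r+2}+\alpha^{r+2}Ew$. By~\eqref{eq:mvt}, the equation $F_1=T(F)_1$ is
\[
h_1^{r+2}-h_1^{r+3}+\alpha^{r+2}Ew_1+\alpha^{r+3}\partial_x(\tilde aEw_2)=0,
\]
where $\tilde a=\int_0^1\partial_y\ell_1(x,\,y+h_2^{r+2}+t\alpha^{r+2}Ew_2)\,dt$. The first difference is $\alpha^{r+4}$ times a smooth function by Lemma~\ref{lem:basic}(b). Also, $\tilde a-a$ is $\alpha$ times a smooth function of $(\theta,w_2,\alpha)$. Dividing by $\alpha^{r+3}E$ gives the second line of~\eqref{eq:system}. The other player's equation, treated in the same way and negated, gives the first line. The coefficients are
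\[
X_2=(a,0),\quad c_2=\partial_xa+\lambda a\,\partial_x\tau,\qquad
X_1=(0,-b),\quad c_1=-\partial_yb-\lambda b\,\partial_y\tau.
\]
Consequently,
\[
m_2=\Big(\tfrac12\partial_xa-s\,\nu(DX_2)\Big)+\lambda\kappa_1(p-p_0)^2q'.
\]
The last term is nonnegative and vanishes only where $p=p_0$. There $\partial_ya=0$ and $\partial_xa=\kappa_1p'q'>0$. So $\nu(DX_2)=0$ at those points, and the term in parentheses is positive. By continuity and compactness, $m_2>0$ on the given compact set for all large $\lambda$. The same argument applies to $m_1$, since $-b\,\partial_y\tau=|\kappa_2|(q-q_0)^2p'$ and $-\partial_yb=|\kappa_2|p'q'$. Lemma~\ref{lem:system} now gives $w$, and Lemma~\ref{lem:basic}(b) gives $\norm{F-h^r}_{C^r(U)}=O(\alpha^{r+2})$.
\end{proof}

\end{document}
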